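\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\W}{\mathcal W}
\newcommand{\Sx}{\mathcal S}
\newcommand{\ee}{\mathbf e}
\newcommand{\RR}{\mathsf R}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title[Myopic bus operators on a long, noisy route]{Myopic bus operators on a long, noisy route:\\ a diffusion limit common to all equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the directed Salop game of Herrera and L\'opez with any fixed number $n$ of buses. At each stage the operators choose speeds to maximize that stage's fares, and Gaussian traffic noise then displaces the buses. We let the length $D$ of the route grow, with the other parameters fixed. We prove that all sequences of stage equilibria (Nash or coarse correlated, with error $o(1/D)$), under any demand bounded above and away from zero, have the same scaling limit: Brownian motions on a circle with asymmetric collisions. Two exact long-run laws follow in this limit. The headways are those of independent uniform points, and the operators keep speeding, at a rate that we compute. If the buses leave a terminal together, and the noise is afterwards also sent to zero, the rescaled leading bus moves as the largest eigenvalue of an $n\times n$ Hermitian Brownian motion.
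\end{abstract}

\maketitle

\section{Introduction}

This paper studies what happens over time on a bus route when many operators compete for the same passengers. We work in the model of Herrera and L\'opez \cite{HL}, a one-way version of the Salop circle \cite{Salop} built to describe the concession buses of Mexico City. An operator earns the fares on the road between her bus and the next one, and her only decision is her speed. The model reproduces several of the driving practices catalogued by \cite{Foster}: \textit{hanging back}, to let passengers accumulate, and \textit{racing} and \textit{chasing}, to get or to stay in front of a rival.

For two buses, \cite{HL} compute equilibria and show that repeated play typically ends with both operators hanging back. They then add Gaussian perturbations, and argue that the operators now alternate between the practices forever. The cases of more than two buses and of non-homogeneous demand are left open. Behind these problems lie two practical questions: how irregular is the service that competition produces, and how much fast driving does it cause?

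A third question comes from Cuernavaca, where drivers compete in the same way. There \cite{KS} found that the intervals between buses resemble the eigenvalue spacings of the Gaussian Unitary Ensemble (GUE). One would like to know whether competition for fares can, by itself, produce a random matrix law.

We answer these questions for long routes. The number $n\geq2$ of buses is arbitrary but fixed, and the length $D$ of the route tends to infinity. As in \cite{HL}, operators are myopic: at each stage they play an equilibrium of the noiseless game. Noise of variance $\sigma^2$ is added after the fares are collected. The equilibrium may be correlated, may have an error $o(1/D)$, and may be selected using the whole history. Demand may vary in space and time between two positive bounds. Under these assumptions we prove the following.

\begin{enumerate}
\item \textit{A common limit.} The rescaled buses converge to Brownian motions on a circle that push each other when they meet. The bus in front receives a share $p>1/2$ of the push. This share depends only on the ratio of $\sigma$ to the distance $d$ that one bus can gain on another in a stage (Theorem \ref{thm:limit}).

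\item \textit{Long-run laws.} In the limit, the headways are distributed as the gaps between independent uniform points. The extra distance that a bus covers by exceeding the minimum speed is asymptotic, on average, to $(2p-1)(n-1)\sigma^2/D$ per stage (Theorem \ref{thm:longrun}).

\item \textit{Random matrices.} Suppose that the buses leave a terminal together, and let $\sigma/d\to0$ after $D\to\infty$. Then the leading bus moves as the largest eigenvalue of a Hermitian Brownian motion. If next $n\to\infty$, its position has Tracy--Widom fluctuations (Theorem \ref{thm:gue}).
\end{enumerate}

In this regime, then, fare competition does produce a GUE law. It appears in the progress of the fleet, and not in the long-run spacings.

The main obstacle is that we have no description of the equilibria when three or more buses are close together. Such a crowd could in principle hold together and travel far. We treat the moves inside a crowd as chosen by an adversary, and build a Lyapunov function which shows that crowds still have a negligible total effect. An isolated pair can be analyzed directly, and averaging over its encounters gives $p$.

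Related work on the Cuernavaca buses includes \cite{Baik}, who obtain GUE statistics by conditioning random buses not to meet. In \cite{CCP}, Dyson's Brownian motion is the Nash equilibrium of a game whose costs contain inverse square distances. Our operators may overtake, and care only about fares. Recent economic studies of informal transit, such as \cite{Conwell} and \cite{JT}, address queues, subsidies and the supply of drivers on each route. Our limit process is a known one. It describes closed queueing networks in \cite{HWC}. On the line, \cite{SS} relate it to the Kardar--Parisi--Zhang class, and \cite{KPS} derive it from lattice jump processes, extending the boundary property of \cite{RW} and the invariance principle of \cite{W98}. The idea of showing that pushes at multiple collisions vanish comes from those three papers. The identity between totally asymmetric collisions and the largest GUE eigenvalue is due to \cite{Bary} and \cite{GTW}, with process versions in \cite{OY} and \cite{Warren}. Our contribution is to derive this process from the game, for every selection of equilibria.

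Section \ref{sec:model} defines the game and the limit process. Section \ref{sec:results} states and interprets the results, and Section \ref{sec:conclusion} discusses their scope. The longer proofs are collected in Appendix \ref{app}.

\section{The model}\label{sec:model}

There are $n\geq2$ buses on a one-way circuit of length $D$. A stage lasts $T$ units of time, during which each bus keeps a speed in $[v_{min},v_{max}]$. Following \cite{HL}, we call
$$d:=T(v_{max}-v_{min})>0$$
the \textit{escape distance}. We observe the buses from a frame that moves at speed $v_{min}$. Choosing a speed $v_i$ then amounts to choosing a \textit{move} $a_i=T(v_i-v_{min})\in[0,d]$, and hanging back means $a_i=0$.

\subsection{The stage game}
Let $x_1,\dots,x_n\in\mathbb R$ be the positions of the buses, distinct modulo $D$. Demand is a measurable $D$-periodic function $\lambda$, the fare income per unit of distance. We assume that
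\begin{equation}\label{demand}
\beta^{-1}\leq\lambda\leq\beta
\end{equation}
for a fixed $\beta\geq1$. The operators move simultaneously. The utility $u_i(a)$ is the integral of $\lambda$ from $x_i+a_i$ to the next occupied point of the circuit. Buses that end at the same point share this amount equally. We omit the driving cost, which is a constant. For $n=2$ and constant $\lambda$, this is the non-cooperative game of \cite{HL}.

Let $\eps\geq0$. The law of a random vector $a\in[0,d]^n$ is an \textit{$\eps$-equilibrium} if
\begin{equation}\label{equil}
\E\,u_i(a_i',a_{-i})\leq\E\,u_i(a)+\eps\qquad\text{for every $i$ and every constant }a_i'\in[0,d].
\end{equation}
With independent coordinates this is a mixed $\eps$-Nash equilibrium. We do not require independence, so correlated and coarse correlated equilibria \cite{MV} are included.

It is convenient to rank the buses. List the points $x_i+kD$, $k\in\mathbb Z$, with multiplicity, as a nondecreasing sequence $(z_j)_{j\in\mathbb Z}$. Then $z_{j+n}=z_j+D$, and we fix the numbering by $z_1+\dots+z_n=x_1+\dots+x_n$. Thus $z$ belongs to
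$$\W_D:=\{z\in\mathbb R^n: z_1\leq\dots\leq z_n\leq z_1+D\}.$$
The map $x\mapsto z$ is monotone and commutes with translations, so it is $1$-Lipschitz in the maximum norm. We define
$$g_j:=z_{j+1}-z_j,\qquad H:=\min_j\,(g_j+g_{j+1}),\qquad \alpha_j:=(d-g_{j-1})^+,$$
with indices modulo $n$. The $g_j$ are the \textit{headways}, or gaps, and $H$ is the length of the tightest group of three consecutive buses. The number $\alpha_j$ is the move that takes the bus of rank $j$ to the limit of its follower's reach. We call it the \textit{flight} of that bus.

\subsection{The repeated game}
Fix $\sigma>0$. Starting from positions $x^0$ that are distinct modulo $D$, let
\begin{equation}\label{dyn}
x_i^{m+1}=x_i^m+a_i^m+\sigma\xi_i^m,\qquad m\geq0.
\end{equation}
Write $\F_m$ for the history before the moves $a^m$ are chosen. The vector $\xi^m$ is standard Gaussian and independent of $(\F_m,a^m)$. The demand at stage $m$ is any $\F_m$-measurable function that satisfies \eqref{demand}. We call \eqref{dyn} an \textit{$\eps$-play} if, for every $m$, the conditional law of $a^m$ given $\F_m$ is an $\eps$-equilibrium at $x^m$. We write $z^m$, $g^m$, $\alpha^m$ and $H_m$ for the quantities attached to $x^m$.

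In \cite[Section 3.4]{HL} the operators keep their noiseless strategies when noise is added. Our timing makes this exact, since the noise acts after the fares of the stage are collected.

\subsection{Brownian motions with asymmetric collisions}\label{sub:limit}
Let $p\in[1/2,1]$, $q=1-p$ and $\zeta\in\W_1$, and let $B_1,\dots,B_n$ be independent standard Brownian motions. Consider
\begin{equation}\label{limit}
Z_j(t)=\zeta_j+B_j(t)+pL_{j-1}(t)-qL_j(t),\qquad Z(t)\in\W_1.
\end{equation}
Here $L_0=L_n$ and $Z_{n+1}=Z_1+1$. Each $L_j$ is continuous and nondecreasing, starts at $0$, and increases only when $G_j:=Z_{j+1}-Z_j$ vanishes. The gap process $G$ lives in the simplex $\Sx=\{g\geq0:\sum_jg_j=1\}$. We use two known facts.

\begin{itemize}
\item[(K1)] Equation \eqref{limit} has a unique solution. It is adapted to $B$, and $G$ is a Markov process with a unique stationary distribution \cite{CM,HWC}.
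\item[(K2)] The uniform distribution $\mathcal U$ on $\Sx$ is stationary. If all gaps are initially positive, then almost surely no two of them ever vanish together \cite{W87}.
\end{itemize}

Fact (K2) requires the skew symmetry condition of \cite{W87}, which holds here. Indeed, the face $\{G_j=0\}$ has normal $\mathbf n_j=\ee_{j+1}-\ee_j$, the push on it is proportional to $\mathbf n_j+\mathbf t_j$ with $\mathbf t_j=(p-q)(\ee_j+\ee_{j+1})$, and $\mathbf n_i\cdot\mathbf t_j+\mathbf n_j\cdot\mathbf t_i=0$ for all $i,j$.

The system \textit{on the line} is \eqref{limit} with $L_0=L_n=0$ and without the constraint $Z_n\leq Z_1+1$. It also has a unique solution \cite{HR,KPS}.

\section{Results}\label{sec:results}

We first isolate the one feature that all equilibria of the stage game share. Everything we prove about the repeated game rests on it.

\subsection{The stage game}

\begin{prop}\label{prop:stage}
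Suppose that the positions are distinct modulo $D$.
\begin{enumerate}
\item[a)] For every $\eps>0$ there is an $\eps$-equilibrium with independent moves. Moreover, $\eps$-plays exist.
\item[b)] Let $H\geq3d$ and $\eps\leq d$. Write the ranked positions after the moves as $z+\alpha+r$. There is a constant $C_0$, depending only on $\beta$, such that every $\eps$-equilibrium satisfies
\begin{equation}\label{flight}
\E|r_j|\leq C_0\Big(\eps+\frac dH\,(\alpha_j+\alpha_{j+1})\Big)\qquad\text{for all }j.
\end{equation}
\end{enumerate}
\end{prop}

\begin{proof}
By scaling we may take $d=1$.

a) This is a standard smoothing argument. Let $\eta=\eps/\beta$. In an auxiliary game, operator $i$ chooses $b_i\in[0,1]$, and her move is then uniform on $[b_i,(b_i+\eta)\wedge1]$. The points $x_i+1$ are distinct, so ties have probability zero and the expected utilities are continuous in $b$. By \cite{Glick} there is a mixed equilibrium. Advancing by at most $\eta$ to an unoccupied point costs at most $\beta\eta$, so this equilibrium satisfies \eqref{equil}. The auxiliary utilities are jointly continuous in $b$, the positions and the primitive of $\lambda$. Hence the equilibrium correspondence has a closed graph and admits a measurable selection. Finally, the noise keeps the positions distinct almost surely.

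b) Since $H\geq3$, the buses split into single buses, whose two adjacent gaps exceed $1$, and pairs, whose inner gap is at most $1$. No bus can reach another group. A single bus gains at least $a_i/\beta$ by hanging back, so $\E a_i\leq\beta\eps$.

Now take a pair, with the follower at $0$ and the leader at $g\in(0,1]$. Let $X\in[0,1]$ and $Y\in[g,g+1]$ be their final positions, let $u$ be the follower's utility, and put $F(y)=\int_0^y\lambda$. If $n\geq3$, let $Q\geq H$ be the final position of the first of the other buses. The two utilities add up to $F(Q)-F(X\wedge Y)$. By going just beyond $1$, the leader obtains an amount arbitrarily close to $F(Q)-F(1)$. Therefore
\begin{equation}\label{follower}
\E u\leq F(1)-\E F(X\wedge Y)+\eps.
\end{equation}
If $n=2$, the utilities add up to $F(D)$ and the same deviation approaches $F(D)+F(X)-F(1)$, so \eqref{follower} still holds.

By going to $1$, the follower obtains at least $(H-1)/\beta$ on the event $\{Y<1\}$. With \eqref{follower} this gives $\PP(Y<1)\leq\beta(\beta+2)/(H-1)$. Hence $\E(1-Y)^+\leq C(1-g)/H$, where $C$ depends only on $\beta$. By hanging back she obtains $F(Y)$, so $\E[F(Y)-F(1)]+\E F(X\wedge Y)\leq2\eps$. It follows that
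$$\E(Y-1)^++\E(X\wedge Y)\leq2\beta\eps+\beta^2\,\E(1-Y)^+.$$
The two errors of the pair are $X\wedge Y$ and $X\vee Y-1$, and $|X\vee Y-1|\leq|Y-1|$. Since the leader's flight is $1-g$, this proves \eqref{flight}.
\end{proof}

In words, a bus with no rival nearby hangs back, and a bus that can be caught flees just far enough to be safe. The proposition gives no information on the moves when three buses are close together.

\subsection{Long routes}
We now define the asymmetry. Let $\xi$ be a centered Gaussian variable of variance $2\sigma^2/d^2$, and put $e(y)=\E|y+\xi|-y$ for $y\geq0$. Let $S_m$ be the random walk with $S_0=1$ and steps distributed as $\xi$, and let $\nu=\min\{m\geq1:|S_m|\leq1\}$. Set
\begin{equation}\label{kappa}
\kappa:=\frac{\E\,(1-|S_\nu|)}{\E\sum_{m=0}^{\nu-1}e(|S_m|)},\qquad p:=\frac{1+2\kappa}{2+2\kappa}.
\end{equation}
We check in Appendix \ref{app} that $0<\kappa<\infty$ and that
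\begin{equation}\label{pbounds}
\frac12<p<1,\qquad 1-p\leq\frac{4\sigma^2}{d^2}.
\end{equation}

By the \textit{long-route regime} we mean the following. The parameters $n,d,\sigma,\beta$ are fixed and $D\to\infty$. For each $D$ we are given an arbitrary $\eps_D$-play, where $D\eps_D\to0$.

\begin{thm}\label{thm:limit}\textbf{Diffusion limit.}
In the long-route regime, suppose that $z^0/D\to\zeta$. Then
$$\Big(\frac1D\,z^{\lfloor tD^2/\sigma^2\rfloor}\Big)_{t\geq0}$$
converges in distribution, for the topology of locally uniform convergence, to the solution $Z$ of \eqref{limit} with $p$ given by \eqref{kappa}.
\end{thm}

\begin{proof}
See Appendix \ref{app}.
\end{proof}

The limit depends neither on the equilibria selected nor on the demand, and the buses may start in a crowd. Operators who always hang back would give $p=1/2$, so the whole effect of competition is contained in the number $2p-1$. The condition on $\eps_D$ has a simple meaning. An operator can waste a distance of order $\eps_D$ at each of about $D^2$ stages, and the total should be small compared to $D$.

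\subsection{Long-run analysis}

\begin{thm}\label{thm:longrun}\textbf{Headways and speed.}
In the long-route regime, with arbitrary starting positions, let $M=M_D$ satisfy $M/D^2\to\infty$.
\begin{enumerate}
\item[a)] For every continuous function $f$ on $\Sx$,
$$\frac1M\sum_{m<M}\E f(g^m/D)\longrightarrow\int f\,d\mathcal U.$$
\item[b)] The mean move per bus and per stage satisfies
$$\frac1{nM}\sum_{m<M}\sum_{i=1}^n\E a_i^m=(1+o(1))\,(2p-1)\,\frac{(n-1)\sigma^2}{D}.$$
\end{enumerate}
\end{thm}

\begin{proof}
See Appendix \ref{app}.
\end{proof}

There is no upper bound on $M$, so the theorem also covers an infinite horizon. Part a) says that, on the scale of the route, competing buses are spaced as if they had been placed at random. To measure the cost, take as a proxy for waiting time the mean distance from a uniform point of the route to the nearest approaching bus, namely $\sum_jg_j^2/(2D)$. Its long-run mean is asymptotic to $D/(n+1)$. Equal spacing, which is the cooperative outcome in \cite{HL}, gives $D/(2n)$. The ratio is
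$$\frac{2n}{n+1},$$
which is $4/3$ for two buses and approaches $2$ for large fleets. Under $\mathcal U$ the normalized gap $ng_j$ tends to an exponential law as $n\to\infty$, so there is no GUE repulsion at the scale of the mean headway.

Part b) says that the fleet does not settle into hanging back. Its mean speed exceeds $v_{min}$ by about $(2p-1)(n-1)\sigma^2/(DT)$. Fares and demand do not enter this formula. The speed limit enters only through the factor $2p-1$, which by \eqref{pbounds} lies between $1-8\sigma^2/d^2$ and $1$. Thus, while $d$ remains large compared to $\sigma$, lowering $v_{max}$ barely reduces the extra distance driven.

\subsection{Buses that leave a terminal together}
Let $\mu_k(t)$ be the largest eigenvalue of a $k\times k$ Hermitian Brownian motion started at $0$, normalized so that its diagonal entries are standard Brownian motions. In particular, $\mu_k(1)$ is the largest eigenvalue of a GUE matrix.

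\begin{thm}\label{thm:gue}\textbf{Random matrix limit.}
In the long-route regime, suppose that the starting positions remain in a bounded interval. Let $\ell=\ell_D$ satisfy $\ell\to\infty$ and $\ell/D\to0$.
\begin{enumerate}
\item[a)] The process $\big(z^{\lfloor t\ell^2/\sigma^2\rfloor}/\ell\big)_{t\geq0}$ converges in distribution to the system $Z^{(p)}$ on the line, started at $0$, with $p$ given by \eqref{kappa}.
\item[b)] As $\sigma/d\to0$, the process $Z^{(p)}_k$ converges in distribution to $\mu_k$, for each $k\leq n$.
\item[c)] Let $m=\lfloor\ell^2/\sigma^2\rfloor$. If first $D\to\infty$, then $\sigma/d\to0$, and then $n\to\infty$, the law of
$$n^{1/6}\Big(\frac{z_n^m}{\sigma\sqrt m}-2\sqrt n\Big)$$
converges to the GUE Tracy--Widom distribution.
\end{enumerate}
\end{thm}

\begin{proof}
See Appendix \ref{app}.
\end{proof}

Each flight shortens the gap ahead and may provoke another flight, so the pressure accumulates toward the front. In the limit of part c), the leading bus gains about $2\sigma\sqrt{nm}$ on the minimum speed schedule. Without competition it would gain about $\sigma\sqrt{2m\log n}$.

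\section{Concluding remarks}\label{sec:conclusion}

On long routes, our results confirm and quantify the alternation of practices anticipated in \cite{HL}, for any number of buses. Operators hang back almost all of the time (Proposition \ref{prop:stage}). Noise keeps bringing them together, and the threat of being overtaken keeps the leaders speeding (Theorem \ref{thm:longrun}.b). On the scale of the route, passengers gain no regularity from this (Theorem \ref{thm:longrun}.a).

Three restrictions suggest further work. First, $n$ is fixed before $D$ grows, and our constants are not uniform in $n$ or in $\sigma/d$. We do not treat dense fleets, in which $d$ is comparable to the mean headway, and we do not explain the spacings measured in Cuernavaca. Second, the noise of a stage does not affect its fares. If it did, the stage game would be different, and Proposition \ref{prop:stage} would not apply. Third, the operators are myopic. An operator who anticipates future noise may start to flee earlier, and we do not know which limit results.

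\begin{thebibliography}{99}

\bibitem{Baik} J.~Baik, A.~Borodin, P.~Deift, and T.~Suidan. A model for the bus system in Cuernavaca (Mexico). {\em J. Phys. A}, 39:8965--8975, 2006.

\bibitem{Bary} Yu.~Baryshnikov. GUEs and queues. {\em Probab. Theory Related Fields}, 119:256--274, 2001.

\bibitem{CCP} R.~Carmona, M.~Cerenzia, and A.~Z. Palmer. The Dyson and Coulomb games. {\em Ann. Henri Poincar\'e}, 21:2897--2949, 2020.

\bibitem{CM} H.~Chen and A.~Mandelbaum. Leontief systems, RBV's and RBM's. In {\em Applied Stochastic Analysis}, pages 1--43. Gordon and Breach, 1991.

\bibitem{Conwell} L.~Conwell. Privatized provision of public transit. Working paper, 2024.

\bibitem{Foster} C.~Foster and J.~Golay. Some curious old practices and their relevance to equilibrium in bus competition. {\em J. Transport Economics and Policy}, 20:191--216, 1986.

\bibitem{Glick} I.~L. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. {\em Proc. Amer. Math. Soc.}, 3:170--174, 1952.

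\bibitem{GTW} J.~Gravner, C.~A. Tracy, and H.~Widom. Limit theorems for height fluctuations in a class of discrete space and time growth models. {\em J. Stat. Phys.}, 102:1085--1132, 2001.

\bibitem{HR} J.~M. Harrison and M.~I. Reiman. Reflected Brownian motion on an orthant. {\em Ann. Probab.}, 9:302--308, 1981.

\bibitem{HWC} J.~M. Harrison, R.~J. Williams, and H.~Chen. Brownian models of closed queueing networks with homogeneous customer populations. {\em Stochastics Stochastics Rep.}, 29:37--74, 1990.

\bibitem{HL} F.~Herrera and S.~I. L\'opez. Bus operators in competition: a directed location approach. arXiv:2101.01155, 2021.

\bibitem{JT} D.~Jalota and M.~Tsao. Informal and privatized transit: incentives, efficiency and coordination. arXiv:2602.10456, 2026.

\bibitem{KPS} I.~Karatzas, S.~Pal, and M.~Shkolnikov. Systems of Brownian particles with asymmetric collisions. {\em Ann. Inst. Henri Poincar\'e Probab. Stat.}, 52:323--354, 2016.

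\bibitem{KS} M.~Krb\'alek and P.~\v{S}eba. The statistical properties of the city transport in Cuernavaca (Mexico) and random matrix ensembles. {\em J. Phys. A}, 33:L229--L234, 2000.

\bibitem{MV} H.~Moulin and J.-P. Vial. Strategically zero-sum games: the class of games whose completely mixed equilibria cannot be improved upon. {\em Internat. J. Game Theory}, 7:201--221, 1978.

\bibitem{OY} N.~O'Connell and M.~Yor. A representation for non-colliding random walks. {\em Electron. Commun. Probab.}, 7:1--12, 2002.

\bibitem{RW} M.~I. Reiman and R.~J. Williams. A boundary property of semimartingale reflecting Brownian motions. {\em Probab. Theory Related Fields}, 77:87--97, 1988.

\bibitem{Salop} S.~C. Salop. Monopolistic competition with outside goods. {\em Bell J. Economics}, 10:141--156, 1979.

\bibitem{SS} T.~Sasamoto and H.~Spohn. Point-interacting Brownian motions in the KPZ universality class. {\em Electron. J. Probab.}, 20, no.~87, 2015.

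\bibitem{TW} C.~A. Tracy and H.~Widom. Level-spacing distributions and the Airy kernel. {\em Comm. Math. Phys.}, 159:151--174, 1994.

\bibitem{Warren} J.~Warren. Dyson's Brownian motions, intertwining and interlacing. {\em Electron. J. Probab.}, 12:573--590, 2007.

\bibitem{W87} R.~J. Williams. Reflected Brownian motion with skew symmetric data in a polyhedral domain. {\em Probab. Theory Related Fields}, 75:459--485, 1987.

\bibitem{W98} R.~J. Williams. An invariance principle for semimartingale reflecting Brownian motions in an orthant. {\em Queueing Systems}, 30:5--25, 1998.

\end{thebibliography}

\appendix
\section{Computations}\label{app}

Throughout we take $d=1$ and write $\tau=\sigma^2$. We call a process \eqref{dyn} with moves in $[0,1]$ \textit{admissible} if \eqref{flight} holds with $\eps=\eps_D$, conditionally on $\F_m$, at every stage with $H_m\geq3$. At the other stages the moves are unrestricted, and we only know that $|r_j^m|\leq1$. By Proposition \ref{prop:stage}, every $\eps_D$-play is admissible when $D$ is large. We prove Theorems \ref{thm:limit} and \ref{thm:longrun} for all admissible processes. Note that, conditionally on $\F_m$, the future of an admissible process is admissible.

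Constants $c,C>0$ may depend on $n,\tau,C_0$ and on the horizon $t$ fixed below. We always assume that $D$ is large. All estimates are uniform over admissible processes and starting positions.

By adding independent Brownian bridges, we realize the noise of stage $m$ as the increments of $n$ independent standard Brownian motions over $[m\tau,(m+1)\tau]$. We include their paths up to time $m\tau$ in $\F_m$. The moves become jumps at the times $m\tau$, and the ranked process $z(s)$ satisfies $z(m\tau-)=z^m$. Independent Brownian motions have no triple collisions at positive times, so Tanaka's formula gives
\begin{equation}\label{decomp}
z_j(s)=z_j^0+B_j(s)+\tfrac12\big(\Lambda_{j-1}(s)-\Lambda_j(s)\big)+\sum_{m\tau\leq s}(\alpha_j^m+r_j^m).
\end{equation}
Here the $B_j$ are independent standard Brownian motions, and the collision local time $\Lambda_j$ is continuous and increases only when $g_j=0$. Put
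$$\delta_m\Lambda_j=\Lambda_j((m+1)\tau)-\Lambda_j(m\tau),\qquad V_m=\sum_{j=1}^n(\alpha_j^m+\delta_m\Lambda_j).$$
The sum of the $\Lambda_j$ is a sum of local times of differences of two buses at multiples of $D$. Hence each conditional moment of $V_m$ given $(\F_m,a^m)$ is bounded by a constant.

\medskip
We begin with the Lyapunov function. An \textit{arc} is a set $J=\{i+1,\dots,i+k\}$ of consecutive gap indices modulo $n$, with $2\leq k\leq n-1$. There are no arcs when $n=2$. Let $\rho_J$ be the Euclidean distance from $(z_{i+1},\dots,z_{i+k+1})$ to the diagonal of $\mathbb R^{k+1}$, and define
$$N_J=1+\sum_{l=1}^k\big((k+1)^2-l^2\big)g_{i+l}+\frac{\rho_J}2.$$
This function is Lipschitz, and
\begin{equation}\label{Nsize}
1+\sum_{j\in J}g_j\leq N_J\leq C\Big(1+\sum_{j\in J}g_j\Big).
\end{equation}
For constants $\gamma,A,A'$ to be chosen, set
$$\Psi=\sum_JA^{|J|}N_J^\gamma-A'D^{\gamma-2}\sum_{j=1}^ng_j^2,\qquad \Theta_j=D^{\gamma-1}+\sum_{J\ni j}N_J^{\gamma-1}.$$
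Derivatives are taken with respect to $z_1,\dots,z_n$.

\begin{lem}\label{lem:lyap}
There are $\gamma\in(1/2,1)$ and $A,A'\geq1$, depending only on $n$, such that the following hold at every point of $\W_D$ with $H>0$.
\begin{enumerate}
\item[a)] $|\Psi|\leq CD^\gamma$, $\ |\nabla\Psi|\leq C(1+H)^{\gamma-1}$, and $\Delta\Psi\geq c(1+H)^{\gamma-2}-CD^{\gamma-2}$.
\item[b)] If $g_j\leq2$, then $|\partial_j\Psi|+|\partial_{j+1}\Psi|\leq C\Theta_j$. Moreover, $\partial_v\Psi\geq c\Theta_j$ both for the flight direction $v=\ee_{j+1}$ and for the collision direction $v=(\ee_{j+1}-\ee_j)/2$.
\end{enumerate}
\end{lem}

\begin{proof}
a) The function $\rho_J$ is the norm of a $k$-dimensional orthogonal projection. Therefore $\Delta N_J=(k-1)/(2\rho_J)\geq1/(4N_J)$. Choose $\gamma$ so that $(1-\gamma)|\nabla N_J|^2\leq1/8$ for all arcs. Then
$$\Delta N_J^\gamma=\gamma N_J^{\gamma-2}\big(N_J\Delta N_J-(1-\gamma)|\nabla N_J|^2\big)\geq\frac\gamma8N_J^{\gamma-2}.$$
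The three bounds follow from \eqref{Nsize} and $H\leq D$. For the last one we use an arc of two gaps that realizes $H$, or the identity $H=D$ when $n=2$.

b) The flight direction changes $(g_{j-1},g_j,g_{j+1})$ at rates $(0,1,-1)$, and the collision direction at rates $(-\frac12,1,-\frac12)$. When $n=2$ the two outer rates are added. The weights $(k+1)^2-l^2$ decrease by at least $1$ at each step, have second difference $-2$, are positive at $l=0$ and vanish at $l=k+1$. So if $j\in J$, the linear part of $N_J$ grows at rate at least $1$ in both directions. Since $\rho_J$ is $1$-Lipschitz and $|v|\leq1$, we get $\partial_vN_J\geq1/2$. Such an arc contributes at least $\frac\gamma2A^{|J|}N_J^{\gamma-1}$ to $\partial_v\Psi$.

An arc $J\not\ni j$ involves $z_j$ or $z_{j+1}$ only if it contains $j-1$ or $j+1$. If also $|J|\leq n-2$, then $J'=J\cup\{j\}$ is an arc, and $N_{J'}\leq CN_J$ because $g_j\leq2$. The gradient of the term of $J$ is then at most $CA^{|J'|-1}N_{J'}^{\gamma-1}$, with $C$ independent of $A$. Fix $A$ so large that this is at most half of the contribution of $J'$ found above. The only other such arc consists of all indices but $j$, and it has $N_J\geq D-1$. These remarks give the upper bound in b). They also give
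$$\partial_v\Psi\geq c_1\sum_{J\ni j}N_J^{\gamma-1}-C_1D^{\gamma-1}+A'D^{\gamma-2}(g_{j+1}-4),$$
where $c_1,C_1$ do not depend on $A'$.

Since $\gamma<1$, we can choose $\eta\in(0,1/2)$ so small that $g_{j+1}\leq\eta D$ implies
$$c_1N_{\{j,j+1\}}^{\gamma-1}\geq2(C_1+2)D^{\gamma-1}.$$
For $n=2$ the case $g_{j+1}\leq\eta D$ does not occur. Take $A'=(C_1+2)/\eta$. Whether or not $g_{j+1}\leq\eta D$, we obtain
$$\partial_v\Psi\geq\frac{c_1}2\sum_{J\ni j}N_J^{\gamma-1}+2D^{\gamma-1}-4A'D^{\gamma-2}\geq c\,\Theta_j.\qedhere$$
\end{proof}

Fix $t>0$ and put $m_*=\lceil tD^2/\tau\rceil+1$. In the next two lemmas, sums and counts run over $0\leq m<m_*$.

\begin{lem}\label{lem:crowd}
The following estimates hold.
\begin{enumerate}
\item[a)] $\E\sum_mV_m\leq CD$ and $\E\big(\sum_mV_m\big)^2\leq CD^2$.
\item[b)] $\E\,\#\{m:H_m\leq10\log D\}=o(D)$ and $\E\sum_m|r^m|=o(D)$.
\item[c)] $\E\,\#\{m:y\leq g_j^m\leq y+1\}\leq CD$ for all $j$ and all $y\geq0$.
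\end{enumerate}
\end{lem}

\begin{proof}
\textit{Step 1: stages without a crowd.} Suppose that $H_m\geq K$, where $K\geq10$ will be fixed shortly. We drop the index $m$ and condition on $\F_m$. Follow the segment from $z$ to $z+\alpha$, and then the segment from $z+\alpha$ to $z+\alpha+r$. Both lie in $\W_D\cap(z+[0,1]^n)$. Along them each gap stays within $1$ of its initial value, so each $\Theta_j$ changes by a bounded factor.

By Lemma \ref{lem:lyap}.b, the first segment raises $\Psi$ by at least $c\sum_j\alpha_{j+1}\Theta_j$. By \eqref{flight} and the two gradient bounds, the expected loss on the second is at most
$$C\eps_D(1+H)^{\gamma-1}+\frac CK\sum_j\alpha_{j+1}\Theta_j.$$
Fix $K$ so large that the last sum is at most half of the gain on the first segment. The first term is $o(1)(1+H)^{\gamma-2}$, because $H\leq D$ and $D\eps_D\to0$.

For the Brownian part of the stage we apply It\^o's formula. This is allowed because $H$ stays positive and $\nabla\Psi$ is bounded. With probability at least $c$, no bus diffuses further than $1$ during the stage. Hence Lemma \ref{lem:lyap} bounds the expected gain from below by
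$$c(1+H)^{\gamma-2}-CD^{\gamma-2}+cD^{\gamma-1}\,\E\sum_j\delta_m\Lambda_j.$$
Altogether, on $\{H_m\geq K\}$,
\begin{equation}\label{drift}
\E[\Psi(z^{m+1})-\Psi(z^m)\mid\F_m]\geq c(1+H_m)^{\gamma-2}+cD^{\gamma-1}\E[V_m\mid\F_m]-CD^{\gamma-2}.
\end{equation}

\textit{Step 2: crowds.} For any fixed $K'$, and whatever the moves, the noise of one stage makes all gaps at least $K'$ with probability at least $c(K')>0$. To see this, cut the circuit at a gap of length at least $D/n$ and number the buses from there. It suffices that the noise of the $l$-th bus lies in $[l(K'+1),l(K'+1)+1]$ for every $l$.

We use scales $K=K_0<K_1<\dots<K_{n+1}$, chosen recursively below. Suppose that $H_m<K$, which forces $n\geq3$. There are only $n$ gaps, so there is a least $i\in\{0,\dots,n\}$ such that no gap of $z^m$ lies in $[K_i,K_{i+1})$. Call a gap \textit{small} if it is less than $K_i$ at stage $m$. By \eqref{Nsize}, an arc of small gaps has $N_J\leq C_2K_i$ for a constant $C_2\geq1$. Choose $K_i'$ with $(K_i')^\gamma\geq(C_2K_i)^\gamma+1$. Let $m'>m$ be the first stage at which all gaps are at least $K_i'$. We call the stages $m,\dots,m'-1$ an \textit{episode}.

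By the preceding paragraph, the conditional mean of $m'-m$ is at most $1/c(K_i')$. The expected displacement in one stage is bounded, so
$$\E\big[\,|z^{m'}-z^m|\;\big|\;\F_m\big]\leq T_i,$$
where $T_i$ depends on $K_i$ but not on $K_{i+1}$.

Over the episode, each arc of small gaps raises $\Psi$ by at least $1$. There is at least one such arc, because $H_m<K$. Every other arc starts with $N_J\geq K_{i+1}$. We have $x^\gamma-y^\gamma\leq x^{\gamma-1}|x-y|$ for all $x,y>0$, so these arcs together lose at most $CK_{i+1}^{\gamma-1}|z^{m'}-z^m|$. The same bound holds for the quadratic part of $\Psi$ once $D\geq K_{n+1}$. Now choose $K_{i+1}$ so large that the total expected loss $CK_{i+1}^{\gamma-1}T_i$ is at most $1/2$. Then
\begin{equation}\label{episode}
\E[\Psi(z^{m'})-\Psi(z^m)\mid\F_m]\geq\tfrac12.
\end{equation}

\textit{Step 3: summation.} Go through the stages $m<m_*$, and start an episode whenever $H_m<K$ and none is in progress. Let the last episode run to its end. Add \eqref{episode} over the episodes and \eqref{drift} over the other stages. The increments of $\Psi$ telescope to at most $CD^\gamma$, and $m_*D^{\gamma-2}\leq CD^\gamma$. Hence the expected number of episodes is at most $CD^\gamma$, and so is the expected number of stages in them. At those stages $(1+H_m)^{\gamma-2}\leq1$ and $\E[V_m\mid\F_m]\leq C$. Therefore
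\begin{equation}\label{green}
\E\sum_m(1+H_m)^{\gamma-2}\leq CD^\gamma,\qquad\E\sum_mV_m\leq CD.
\end{equation}
Applying the second bound conditionally on $\F_{m+1}$ gives
$$\E\Big(\sum_mV_m\Big)^2\leq\sum_m\E V_m^2+CD\sum_m\E V_m\leq CD^2.$$
This proves a). By \eqref{green}, the expected number of stages with $H_m\leq10\log D$ is at most $CD^\gamma\log^2D$. At the other stages we use \eqref{flight}, and obtain
$$\E\sum_m|r^m|\leq CD^\gamma\log^2D+C\eps_DD^2+\frac{CD}{\log D}=o(D).$$
This proves b).

For c), let $\phi$ be convex, with $\phi''=\mathbf 1_{[y-2,y+3]}$ and $0\leq\phi'\leq5$. By a) and b), the terms of \eqref{decomp} other than $B_j$ have expected total variation at most $CD$ on $[0,m_*\tau)$. Also $0\leq g_j\leq D$. It\^o's formula for $\phi(g_j)$ thus shows that $g_j$ spends an expected time at most $CD$ in $[y-2,y+3]$. Each stage with $g_j^m\in[y,y+1]$ contributes at least $c$ to this time, in conditional expectation.
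\end{proof}

We turn to the constant $\kappa$. Recall that $\xi$ has variance $2\tau$, and let $\varphi$ be its density. For $y\geq0$ and bounded measurable $h$, put
$$b(y)=\E(1-|y+\xi|)^+,\qquad\pi(y)=\PP(|y+\xi|\leq1),\qquad Ph(y)=\E\,h(|y+\xi|\vee1).$$
For $y\geq1$ we have $e(y)=2\int_0^\infty u\varphi(y+u)\,du\leq4\tau\varphi(y)$ and $b(y)\geq\int_0^1(1-u)\varphi(y-u)\,du\geq\varphi(y)/2$. Thus
\begin{equation}\label{eb}
0<e(y)\leq8\tau\,b(y)\leq8\tau\,\pi(y),\qquad y\geq1.
\end{equation}
Let $Y_m$ be the Markov chain on $[1,\infty)$ with kernel $P$, and let $\nu=\min\{m\geq1:Y_m=1\}$. Before time $\nu$, the chain has the law of the modulus of a Gaussian random walk. Hence $\nu$ is finite almost surely, and for $Y_0=1$ it agrees with the time in \eqref{kappa}. For every stopping time $\theta$,
\begin{equation}\label{pisum}
\E_y\sum_{m<\nu\wedge\theta}\pi(Y_m)=\PP_y(\nu\leq\theta)\leq1.
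\end{equation}
The numerator in \eqref{kappa} equals $\E_1\sum_{m<\nu}b(Y_m)$. By \eqref{eb} and \eqref{pisum}, the numerator and the denominator are positive and finite, and $\kappa\geq1/(8\tau)$. This proves \eqref{pbounds}.

The next lemma says that the total flight caused by a gap is $\kappa$ times its local time.

\begin{lem}\label{lem:avg}
For every $j$,
$$\E\sup_{s\leq tD^2}\Big|\sum_{m\tau\leq s}\alpha_{j+1}^m-\kappa\Lambda_j(s)\Big|=o(D).$$
\end{lem}

\begin{proof}
\textit{Step 1: a corrector.} Let $f=b-\kappa e$. Then $|f|\leq C\pi$ on $[1,\infty)$, and $\E_1\sum_{m<\nu}f(Y_m)=0$. For $R>1$, let $\theta=\min\{m\geq0:Y_m>R\}$ and define
$$h(1)=0,\qquad h(y)=\E_y\sum_{m<\nu\wedge\theta}f(Y_m)\quad(y>1),\qquad\omega=f+Ph-h.$$
The function $h$ vanishes above $R$. By \eqref{pisum}, $|h(y)|\leq C\,\PP_y(\nu\leq\theta)$, with $C$ independent of $R$. We claim that
\begin{equation}\label{omega}
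\|\omega\|:=\sum_{k\geq1}\sup_{[k,k+1]}|\omega|\longrightarrow0\qquad\text{as }R\to\infty.
\end{equation}
The Markov property gives $\omega=0$ on $(1,R]$. It also gives $\omega(1)=\E_1\sum_{m<\nu\wedge\theta}f(Y_m)$, which tends to $0$ by dominated convergence. Above $R$ we have $\omega=f+Ph$, and $f$ has Gaussian decay. For $u>0$ and $0<w<R-1$ we have the two bounds
$$|Ph(R+u)|\leq C\,\PP(\xi\leq-u),\qquad|Ph(R+u)|\leq\sup_{[R-w,R]}|h|+C\,\PP(\xi<-w).$$
For fixed $w$ the supremum tends to $0$ as $R\to\infty$, because a Gaussian walk started at $0$ exceeds $w$ in finite time. So $Ph(R+u)\to0$ uniformly in $u$, and the first bound provides a summable majorant. This proves \eqref{omega}.

\textit{Step 2: comparison with an isolated pair.} Fix $R$. Put $y_m=g_j^m\vee1$ and
$$U_m=\alpha_{j+1}^{m+1}-\kappa\,\delta_m\Lambda_j+h(y_{m+1})-h(y_m).$$
The conditional moments of $U_m$ are bounded. Let $\mathcal E_m$ be the event that no bus diffuses further than $\log D$ during stage $m$. Its complement has conditional probability at most $Ce^{-c\log^2D}$. By the Cauchy--Schwarz inequality, this complement contributes $O(D^{-3})$ to the first two conditional moments of $U_m$. We distinguish three kinds of stages.

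If $g_j^m>5\log D$, then $U_m=0$ on $\mathcal E_m$.

If $g_j^m\leq5\log D$ and $H_m>10\log D$, then both neighboring gaps exceed $5\log D$. After the moves, gap $j$ equals $y'=y_m+r_{j+1}^m-r_j^m$. On $\mathcal E_m$ the two buses meet no other bus. Hence $g_j$ is the modulus of a Brownian motion of variance $2$ started at $y'$, and $\delta_m\Lambda_j$ is the local time term in its Tanaka formula. For such a Brownian motion, that term has mean $e(y')$. Therefore
$$\E[U_m\mid\F_m,a^m]=(f+Ph)(y')-h(y_m)+O(D^{-3}).$$
The function $f+Ph$ is Lipschitz on $[0,\infty)$, since $Ph$ is the Gaussian convolution of a bounded function. Consequently,
$$\big|\E[U_m\mid\F_m]\big|\leq|\omega(y_m)|+C\,\E\big[\,|r^m|\;\big|\;\F_m\big]+O(D^{-3}).$$

The remaining stages have $H_m\leq10\log D$, and their expected number is $o(D)$.

Combining the three cases with parts b) and c) of Lemma \ref{lem:crowd}, we obtain
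$$\E\sum_m\big|\E[U_m\mid\F_m]\big|\leq C\|\omega\|D+o(D),\qquad\E\sum_mU_m^2\leq CD\log D,$$
with $C$ independent of $R$. Doob's inequality for the martingale part gives
$$\E\max_{k\leq m_*}\Big|\sum_{m<k}U_m\Big|\leq C\|\omega\|D+o(D).$$
The terms in $h$ telescope and are bounded. Passing from the times $m\tau$ to all times costs at most $C+\kappa\max_m\delta_m\Lambda_j$. By the fourth moment bound, this has mean at most $Cm_*^{1/4}=o(D)$. To conclude, let $D\to\infty$ and then $R\to\infty$.
\end{proof}

The last ingredient is the stability of the reflection map. Such results are classical \cite{CM,HR}, and we give a short proof of the form that we need. Let $(\RR L)_j=L_j-pL_{j-1}-qL_{j+1}$. Let $y:[0,t]\to\mathbb R^n$ be right-continuous with left limits. We say that $L$ \textit{regulates} $y$ if $L$ is continuous and nondecreasing, $L(0)=0$, $y+\RR L\geq0$, and $\int(y+\RR L)_j\,dL_j=0$ for every $j$.

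\begin{lem}\label{lem:stable}
Let $y$ be continuous, with $y(0)\in\Sx$ and $\sum_jy_j\equiv1$. Suppose that $L$ regulates $y$, that $\tilde L$ regulates $\tilde y$, and that $\|y-\tilde y\|_\infty\leq\delta$, where $0<\delta\leq1/(4n)$. Then $\|L-\tilde L\|_\infty\leq C(y)\delta$. The constant $C(y)$ depends only on $n$, $p$, $t$ and the modulus of continuity of $y$.
\end{lem}

\begin{proof}
We first prove a comparison. Suppose that $L'$ regulates some $y'$. Let $L''\geq0$ be continuous and nondecreasing, with $\inf_{j,s}(y'+\RR L'')_j(s)>0$. We claim that $L'\leq L''$. If not, let $s>0$ be the first time at which the maximum of $L'_j-L''_j$ over all indices and times is attained, and let $j$ attain it. Then $L'_j(s')<L'_j(s)$ for all $s'<s$, so there are times $s_k\uparrow s$ with $(y'+\RR L')_j(s_k)=0$. Hence $(y'+\RR L'')_j(s_k)$ tends to $-(\RR(L'-L''))_j(s)$. This limit is at most $0$ by maximality, a contradiction.

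The matrix $I-\RR$ is doubly stochastic and irreducible. Thus the kernel of $\RR$ is spanned by $\mathbf 1$, and its range consists of the vectors with sum zero. Let $\hat y$ be a piecewise linear interpolation of $y$ with $\|y-\hat y\|_\infty\leq1/(2n)$. Choose a piecewise linear $\bar L$ with $\RR\bar L=\mathbf 1/n-\hat y$. After adding a large multiple of $(1+s)\mathbf 1$, it is nonnegative and nondecreasing. We then have $y+\RR\bar L\geq1/(2n)$, and $\|\bar L\|_\infty$ is bounded in terms of the stated quantities.

With $\vartheta=4n\delta$,
$$\tilde y+\RR\big((1-\vartheta)L+\vartheta\bar L\big)\geq\delta,\qquad y+\RR\big((1-\vartheta)\tilde L+\vartheta\bar L\big)\geq\delta.$$
The comparison gives $\tilde L\leq L+\vartheta\bar L$ and $L\leq\tilde L+\vartheta\bar L$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:limit}}]
Put $B^D(s)=B(sD^2)/D$, which is a standard Brownian motion, and $L^D(s)=(1+\kappa)\Lambda(sD^2)/D$. By \eqref{kappa}, we have $p(1+\kappa)=\frac12+\kappa$ and $q(1+\kappa)=\frac12$. So \eqref{decomp} becomes
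$$\frac{z_j(sD^2)}D=\zeta_j+B_j^D(s)+E_j^D(s)+pL_{j-1}^D(s)-qL_j^D(s),$$
where $\E\sup_{s\leq t}|E^D(s)|\to0$ by Lemmas \ref{lem:crowd}.b and \ref{lem:avg} and the assumption on $z^0$.

Let $(Z,L)$ solve \eqref{limit} with driving motion $B^D$, and let $y_j=\zeta_{j+1}-\zeta_j+B_{j+1}^D-B_j^D$. Then $L$ regulates $y$, and $L^D$ regulates $\tilde y_j=y_j+E_{j+1}^D-E_j^D$. The law of $y$ does not depend on $D$. By Lemma \ref{lem:stable},
\begin{equation}\label{joint}
\sup_{s\leq t}\Big(|L^D(s)-L(s)|+\Big|\frac{z(sD^2)}D-Z(s)\Big|\Big)\longrightarrow0\quad\text{in probability}.
\end{equation}
Since $z^m=z(m\tau-)$ and $Z$ is continuous, the theorem follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:longrun}}]
a) Let $P_t$ be the semigroup of $G$. By Lemma \ref{lem:stable}, $P_tf$ is continuous whenever $f$ is. Theorem \ref{thm:limit} holds along every sequence of admissible processes, we may translate so that $z_1^0=0$, and $\Sx$ is compact. Hence
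$$\E f\big(g^{\lfloor tD^2/\tau\rfloor}/D\big)-P_tf(g^0/D)\longrightarrow0$$
uniformly over admissible processes. Let $\bar\mu_D$ be the average of the laws of $g^m/D$ over $m<M$. Apply the last display conditionally on $\F_m$, and average over $m<M$. Since $M/D^2\to\infty$, we get $\int(f-P_tf)\,d\bar\mu_D\to0$. Every limit point of $\bar\mu_D$ is therefore stationary for $G$, and it equals $\mathcal U$ by (K1) and (K2).

b) Take $t=1$ and let $\psi(g)=\E_g\sum_jL_j(1)$. By \eqref{joint}, Lemma \ref{lem:crowd}.a and Fatou's lemma, $\sum_jL_j(1)$ has a second moment bounded uniformly in $g$. Together with Lemma \ref{lem:stable}, this shows that $\psi$ is continuous.

Our numbering of the ranks gives $\sum_ia_i^m=\sum_j(\alpha_j^m+r_j^m)$, and $\kappa/(1+\kappa)=2p-1$. We combine Lemmas \ref{lem:crowd}.b and \ref{lem:avg} with \eqref{joint} and the uniform integrability provided by Lemma \ref{lem:crowd}.a. This gives
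$$\frac1D\,\E\sum_{m<m_*}\sum_ia_i^m-(2p-1)\,\psi(g^0/D)\longrightarrow0,$$
again uniformly. Apply this from each stage $m<M$ and average. The terms at the two ends of the horizon contribute $O(m_*/M)=o(1)$. By part a),
\begin{equation}\label{rate}
\frac{m_*}{DM}\sum_{m<M}\sum_i\E a_i^m\longrightarrow(2p-1)\int\psi\,d\mathcal U.
\end{equation}

It remains to compute the integral. Start $G$ from $\mathcal U$, and apply It\^o's formula to $\phi_\delta(G_j)$, where $\phi_\delta'(u)=(1-u/\delta)^+$. By stationarity,
$$\E L_j(1)=\frac{\mathcal U(g_j<\delta)}\delta+\E\int_0^1\phi_\delta'(G_j)\,(p\,dL_{j-1}+q\,dL_{j+1}).$$
As $\delta\to0$, the last term vanishes by (K2) and dominated convergence. Since $\mathcal U(g_j<\delta)=1-(1-\delta)^{n-1}$, we find $\E L_j(1)=n-1$. Thus $\int\psi\,d\mathcal U=n(n-1)$. Substituting this and $m_*\sim D^2/\sigma^2$ into \eqref{rate} proves b).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:gue}}]
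a) Fix $R>0$, and consider a shorter circuit of length $D'=R\ell$. On it we define a process with the same starting positions and the same noise. It copies the original moves until the first stage at which $\max_ix_i^m-\min_ix_i^m>D'/2$. From that stage on, the bus of rank $j$ moves exactly $\alpha_j$.

Before that stage, the two circuits have the same ranked positions, flights and errors, and the value of $H$ on the shorter circuit is no larger. From that stage on we have $r=0$, because $z_j+\alpha_j\leq z_j+1\leq z_{j+1}+\alpha_{j+1}$. So the new process is admissible, and $D'\eps_D\to0$.

By Theorem \ref{thm:limit}, the new process, rescaled by $\ell$, converges to the system \eqref{limit} on a circle of length $R$, started at $0$. This system coincides with the one on the line until $Z_n-Z_1$ reaches $R$. With probability tending to one, all single steps up to stage $t\ell^2/\tau$ are $o(\ell)$. Hence the probability that the copying stops by that stage is asymptotically at most
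$$\PP\Big(\sup_{s\leq t}\big(Z_n^{(p)}(s)-Z_1^{(p)}(s)\big)\geq R/3\Big).$$
This tends to $0$ as $R\to\infty$, which proves a).

b) By \eqref{pbounds}, $p\to1$. Drive all the systems on the line by the same $B$. The system with parameter $p$ is the system with parameter $1$ driven by $B_j-q(L_{j-1}^{(p)}+L_j^{(p)})$. For $p=1$ the solution is built from $n-1$ successive one-dimensional Skorokhod reflections, so it is a Lipschitz function of the driving path. On $[0,t]$ this gives
$$\|L^{(p)}-L^{(1)}\|_\infty\leq C_n\,q\,\|L^{(p)}\|_\infty,$$
with $C_n$ depending only on $n$. Hence $L^{(p)}\to L^{(1)}$ and $Z^{(p)}\to Z^{(1)}$ uniformly on $[0,t]$. Iterating Skorokhod's formula yields
$$Z_k^{(1)}(t)=\sup_{0=t_0\leq t_1\leq\dots\leq t_k=t}\ \sum_{i=1}^k\big(B_i(t_i)-B_i(t_{i-1})\big).$$
As a process in $t$, this has the law of $\mu_k$; see \cite{OY} or \cite[Section 4]{Warren}.

c) By a) and b), the first two limits give $n^{1/6}(\mu_n(1)-2\sqrt n)$. As $n\to\infty$, this converges in law to the GUE Tracy--Widom distribution \cite{TW}.
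\end{proof}

\end{document}
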